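# Kernelized Elastic Net Regularization: Optimal Learning Rates with Stability and Sparseness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernelized elastic net regularization (KENReg) was designed to be accurate, stable and sparse. Its original generalization bound concerns a projected estimator, is in general not rate optimal, and applies to parameters for which the accompanying stability bound is vacuous. For positive semidefinite kernels, we prove an oracle inequality for the unprojected estimator and use it to determine the exact worst-case learning rate of KENReg under a stability constraint. With approximation exponent $\beta$, covering exponent $p$ and $m$ observations, the best error compatible with uniform stability $s$ is of order $m^{-2\beta/(2\beta+p)}+(ms)^{-2\beta/3}$ with projection and $m^{-2\beta/(2\beta+p)}+(ms)^{-\beta/2}$ without it. We also bound the number of non-zero coefficients. For periodic Matérn kernels and an explicit range of exponents, one parameter choice gives the minimax rate, a vanishing stability constant and a vanishing fraction of non-zero coefficients. This remains true on a class where every linear estimator is polynomially slower.

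**Keywords:** Elastic net regularization, kernelized dictionary, uniform stability, sparseness, generalization bounds, minimax rates

## 1. Introduction and Motivation

A regression method is most useful when it predicts well, uses few terms, and reacts little to any single observation. Feng et al. (2016a) proposed to meet these demands by placing the elastic net penalty of Zou and Hastie (2005) on the coefficients of a kernel expansion. This paper asks whether one choice of the parameters meets all three, and at what cost in accuracy.

Let $\mathcal X$ be a compact subset of a Euclidean space. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge2$, be drawn independently from a distribution $\rho$ on $\mathcal X\times\mathbb R$ with $\mathbb Ey^2<\infty$. Write $\rho_{\mathcal X}$ for the marginal, $f_\rho(x)=\mathbb E(y\mid x)$ and $\xi=y-f_\rho(x)$. The norms of $L^2_{\rho_{\mathcal X}}$ and $L^1_{\rho_{\mathcal X}}$ are $\|\cdot\|_\rho$ and $\|\cdot\|_{1,\rho}$. Let $K$ be a continuous positive semidefinite kernel with $|K|\le1$, let $\mathcal H_K$ be its reproducing kernel Hilbert space, and put $K_x=K(x,\cdot)$. In the normalization used in the proofs of Feng et al. (2016a), KENReg is

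$$
\boldsymbol\alpha_{\mathbf z}=\arg\min_{\boldsymbol\alpha\in\mathbb R^m}\ \frac1m\sum_{i=1}^m\Big(y_i-\sum_{j=1}^m\alpha_jK(x_j,x_i)\Big)^2+\lambda_1\|\boldsymbol\alpha\|_1+\lambda_2\|\boldsymbol\alpha\|_2^2,
\qquad f_{\mathbf z}=\sum_{i=1}^m\alpha_{\mathbf z,i}K_{x_i},
$$

with $\lambda_1,\lambda_2>0$. The projection $\bar f$ of a function $f$ truncates its values to $[-1,1]$.

The main result of Feng et al. (2016a, Theorem 6 and Corollary 7) bounds $\|\bar f_{\mathbf z}-f_\rho\|_\rho^2$ for bounded outputs. With the exponents $\beta\le1$ and $p$ of Assumption 7 below, its rate is at best

$$
m^{-\min\{\beta,\ \beta/(\beta+p+p\beta)\}}. \tag{1}
$$

That corollary takes $\lambda_2\le1$, while the stability bound of the same paper is at least $8/\lambda_2$. The number of non-zero coefficients is not bounded there. We improve this result in three steps.

- Theorem 8 is an oracle inequality for $f_{\mathbf z}$ itself, with unbounded noise. It gives the minimax rate $m^{-2\beta/(2\beta+p)}$ when $2\beta+p>2$.
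- Theorem 10 gives the exact order of the best error at each level of uniform stability. In the worst case over kernels, the projected estimator can be minimax optimal with a vanishing stability constant if and only if $2\beta+p>3$.
- Theorem 11 gives parameters for which optimality, stability and sparseness hold together.

The notation $\lesssim$ hides factors that depend only on the constants and exponents in the assumptions. They never depend on $m$, the regularization parameters, the confidence level or the stability level. We write $\asymp$ for two-sided bounds, and $\wedge,\vee$ for minimum and maximum.

Section 2 treats sparseness and Section 3 treats stability. Section 4 states the generalization bounds, whose proofs are in the appendices. Section 5 discusses earlier work, and Section 6 concludes.

## 2. KENReg: The Kernelized Dictionary and Sparseness

### 2.1 Rescaling the Kernelized Dictionary

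The natural parameter of the quadratic penalty is

$$
\lambda:=\sqrt{\lambda_2/m}.
$$

On $\mathbb R^m$ let $\langle a,b\rangle_m=\frac1m\sum_ia_ib_i$, with norm $\|\cdot\|_m$, and let $\|a\|_{1,m}=\frac1m\sum_i|a_i|$. In these expressions a function stands for its vector of values at $\mathbf x=(x_1,\dots,x_m)$. Let $T$ be the matrix $(K(x_i,x_j)/m)_{i,j}$. For $w\in\mathbb R^m$ put

$$
f_w=\frac1m\sum_iw_iK_{x_i},\qquad \Omega(w)=\lambda_1\|w\|_{1,m}+\lambda^2\|w\|_m^2,\qquad Q(w)=\|Tw\|_m^2+\Omega(w).
$$

The value vector of $f_w$ is $Tw$, and $w_{\mathbf z}=m\boldsymbol\alpha_{\mathbf z}$ minimizes $\|\mathbf y-Tw\|_m^2+\Omega(w)$.

We also use the operators $\mathcal C=\mathbb E\,K_x\otimes K_x$ and $\mathcal C_{\mathbf x}=\frac1m\sum_iK_{x_i}\otimes K_{x_i}$ on $\mathcal H_K$. Their quadratic forms are $\|f\|_\rho^2$ and $\|f\|_m^2$. The non-zero eigenvalues of $\mathcal C_{\mathbf x}$ and $T$ coincide.

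**Lemma 1** *For $w\in\mathbb R^m$ and $h\in\mathcal H_K$,*

$$
\langle f_w,h\rangle_K=\langle w,h\rangle_m,\qquad \|f_w\|_K^2\le\|w\|_m\|Tw\|_m\le \frac{Q(w)}{2\lambda}. \tag{2}
$$

*Let $\kappa=\lambda_1/(2\lambda)$ and $\eta(s)=\operatorname{sgn}(s)(|s|-\kappa)_+$. Then*

$$
\lambda w_{\mathbf z,i}=\eta(v_{\mathbf z}(x_i)),\qquad\text{where}\quad v_{\mathbf z}=\frac1{m\lambda}\sum_j\big(y_j-f_{\mathbf z}(x_j)\big)K_{x_j}. \tag{3}
$$

**Proof** The identity in (2) is the reproducing property. Taking $h=f_w$ and applying the Cauchy–Schwarz and arithmetic–geometric mean inequalities gives the rest of (2). The optimality condition in coordinate $i$ is $v_{\mathbf z}(x_i)\in\lambda w_{\mathbf z,i}+\kappa\,\partial|w_{\mathbf z,i}|$, which is (3). ■

### 2.2 On the Number of Non-zero Coefficients

Sparseness needs some non-degeneracy. For a constant kernel, for example, strict convexity makes all coefficients equal.

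**Assumption 2**

*(S1) Given $x$, the noise $\xi$ has a density bounded by a constant $b$.*

*(S2) For some $0<p<2$, we have $\langle K_x,(\mathcal C+t)^{-1}K_x\rangle_K\asymp t^{-p/2}$ uniformly in $x\in\mathcal X$ and $0<t\le1$.*

Condition (S1) allows bounded noise. Condition (S2) is verified for periodic Matérn kernels in Lemma 21. Let $\|\boldsymbol\alpha\|_0$ be the number of non-zero entries of $\boldsymbol\alpha$.

**Theorem 3** *Under Assumption 2, for all $\lambda_1,\lambda_2>0$,*

$$
\frac{\mathbb E\|\boldsymbol\alpha_{\mathbf z}\|_0}{m}\lesssim\lambda^{p/2}\big(1+m\,\mathbb E\langle\xi,f_{\mathbf z}\rangle_m\big)+\frac{\log m}{m\lambda}.
$$

**Proof** Let $S$ be the support of $w_{\mathbf z}$, let $T_S$ consist of the corresponding columns of $T$, and set

$$
H=T_S(T_S^\top T_S+\lambda^2)^{-1}T_S^\top\succeq0 .
$$

For fixed $\mathbf x$, the map $\mathbf y\mapsto Tw_{\mathbf z}$ is Lipschitz by strong convexity. On each of the finitely many sets where $\operatorname{sgn}w_{\mathbf z}$ is constant, it is affine with linear part $H$. Its Jacobian therefore equals $H$ almost everywhere. We compare $\operatorname{tr}H$ first with $\langle\xi,f_{\mathbf z}\rangle_m$ and then with $|S|$.

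*(a) Integration by parts.* Condition on $\mathbf x$, and let $q(s)=\mathbb E[\xi_i\mathbf 1_{\xi_i>s}]\ge0$. Since $\xi_i$ is centered, Fubini's theorem gives $\mathbb E[\xi_ih(\xi_i)]=\int h'(s)q(s)\,ds$ for Lipschitz $h$.

Suppose $\mathbb P(\xi_i\le s)\in[1/4,3/4]$. If $s\ge0$, then (S1) gives $q(s)\ge\int_0^{1/(4b)}br\,dr=1/(32b)$. If $s<0$, the same bound follows from $q(s)=\mathbb E[-\xi_i\mathbf 1_{\xi_i\le s}]$. On this central interval, $q$ is thus at least $1/(32b^2)$ times the density.

Let $\chi_i$ indicate that $\xi_i$ lies in the central interval, so that $\mathbb E(\chi_i\mid x_i)=1/2$. Applying the identity in each coordinate, with the others fixed, yields

$$
0\le\mathbb E\sum_i\chi_iH_{ii}\le32b^2m\,\mathbb E\langle\xi,f_{\mathbf z}\rangle_m. \tag{4}
$$

*(b) A good event.* Put $\mathcal C_\chi=\frac1m\sum_i\chi_iK_{x_i}\otimes K_{x_i}$, whose mean is $\mathcal C/2$. By Lemma 13, for some $t_0\asymp(\log m)/m$, with probability at least $1-1/m$,

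$$
\mathcal C\preceq2\mathcal C_{\mathbf x}+t_0,\qquad \mathcal C_{\mathbf x}\preceq2\mathcal C+t_0\preceq8\mathcal C_\chi+5t_0. \tag{5}
$$

We work on this event. For $t_0\le t\le1$, Condition (S2) gives

$$
\tau_i(t):=[T(T+t)^{-1}]_{ii}=\tfrac1m\langle K_{x_i},(\mathcal C_{\mathbf x}+t)^{-1}K_{x_i}\rangle_K\asymp t^{-p/2}/m. \tag{6}
$$

Let $A>1$ be a constant fixed below. We may assume $t_0\le\lambda\le1/A$, since otherwise the theorem follows from $|S|\le m$ and (4).

*(c) An upper bound on $\operatorname{tr}H$.* Let $e_k$ be orthogonal eigenvectors of $T_S^\top T_S$ with decreasing eigenvalues $s_k^2$. Extend them by zero and normalize them by $\|e_k\|_m=1$. With $h_k=f_{e_k}/\sqrt{s_k^2+\lambda^2}$ we have $H_{ii}=\frac1m\sum_kh_k(x_i)^2$. Since $s_k$ is at most the $k$-th eigenvalue of $T$, (2) and (6) give

$$
\sum_k\|h_k\|_K^2\le\sum_k\frac{s_k}{s_k^2+\lambda^2}\le\frac1{\lambda^2}\sum_k(s_k\wedge\lambda)\le\frac2\lambda\sum_i\tau_i(\lambda)\lesssim\lambda^{-1-p/2}.
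$$

Evaluating (5) at each $h_k$ and summing,

$$
\operatorname{tr}H\lesssim\sum_i\chi_iH_{ii}+t_0\lambda^{-1-p/2}. \tag{7}
$$

*(d) A lower bound on $\operatorname{tr}H$.* A positive definite matrix $M$ satisfies $(M_{SS})^{-1}\preceq(M^{-1})_{SS}$. With $M=T^2+\lambda^2$ this gives

$$
\operatorname{tr}H=|S|-\lambda^2\operatorname{tr}(M_{SS})^{-1}\ge\sum_{i\in S}[T^2(T^2+\lambda^2)^{-1}]_{ii}.
$$

For $s\ge0$,

$$
\frac{As}{s+A\lambda}-\frac s{s+\lambda}=\frac{(A-1)s^2}{(s+A\lambda)(s+\lambda)}\le\frac{(A-1)s^2}{s^2+\lambda^2}.
$$

Each summand is therefore at least $(A\tau_i(A\lambda)-\tau_i(\lambda))/(A-1)$. Because $p<2$, (6) shows that this is $\gtrsim\lambda^{-p/2}/m$ once $A$ is a large enough constant. Hence $|S|/m\lesssim\lambda^{p/2}\operatorname{tr}H$.

Combine this with (7) and (4). The complement of the good event contributes at most $1/m$. ■

## 3. Stability of Kernelized Elastic Net Regularization

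Replacing an observation changes both a term of the loss and an element of the dictionary. The analysis below accounts for both changes.

**Definition 4 (Uniform stability; Bousquet and Elisseeff, 2002)** *Let $\gamma$ be the supremum of*

$$
\big|(y-f_{\mathbf z}(x))^2-(y-f_{\mathbf z'}(x))^2\big|
$$

*over $(x,y)\in\mathcal X\times[-1,1]$ and over samples $\mathbf z,\mathbf z'\in(\mathcal X\times[-1,1])^m$ that differ in one observation. Define $\bar\gamma$ in the same way with $\bar f_{\mathbf z}$ and $\bar f_{\mathbf z'}$.*

**Theorem 5** *(a) Let $\lambda_1\le\lambda\le1$ and $\Gamma=(1+m\lambda_1)^{1/3}\wedge\lambda^{-1/2}$. Then*

$$
\bar\gamma\lesssim\frac{\Gamma}{m\lambda^{3/2}},\qquad\gamma\lesssim\frac{\Gamma}{m\lambda^2}.
$$

*(b) Let $K(x,x')=x\cdot x'$ on the closed unit disk of $\mathbb R^2$. If $m\ge10$ and $\Lambda:=\lambda\vee\lambda_1\le1/60$, then*

$$
\bar\gamma\gtrsim1\wedge\frac1{m\Lambda^{3/2}},\qquad\gamma\gtrsim1\wedge\frac1{m\Lambda^2}.
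$$

Part (a) rests on the following estimate.

**Proposition 6** *Under the conditions of Theorem 5(a), samples as in Definition 4 satisfy $\|f_{\mathbf z}\|_K^2\le2/\lambda$ and $\|f_{\mathbf z}-f_{\mathbf z'}\|_K\lesssim\Gamma/(m\lambda^{3/2})$.*

**Proof** Let $r=\mathbf y-Tw_{\mathbf z}$. Comparison with $w=0$ gives $\|r\|_m^2+\lambda^2\|w_{\mathbf z}\|_m^2\le1$. Thus $\|Tw_{\mathbf z}\|_m\le2$, and (2) gives $\|f_{\mathbf z}\|_K^2\le2/\lambda$. By (3) and $\kappa\le1/2$,

$$
\lambda\|v_{\mathbf z}\|_K^2=\langle r,v_{\mathbf z}\rangle_m\le\|r\|_m(\lambda\|w_{\mathbf z}\|_m+\kappa)\le1.
$$

From now on, empirical norms refer to the inputs $x_j'$ of $\mathbf z'$. Put

$$
F=f_{\mathbf z}-f_{\mathbf z'},\qquad V=v_{\mathbf z}-v_{\mathbf z'},\qquad D_j=\eta(v_{\mathbf z}(x_j'))-\eta(v_{\mathbf z'}(x_j')).
$$

Subtracting the two versions of (3) gives

$$
\lambda F=\frac1m\sum_jD_jK_{x_j'}+\phi,\qquad \lambda V=-\frac1m\sum_jF(x_j')K_{x_j'}+\psi. \tag{8}
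$$

Here, if $i$ is the index of the replaced observation,

$$
m\phi=\eta(v_{\mathbf z}(x_i))K_{x_i}-\eta(v_{\mathbf z}(x_i'))K_{x_i'},\qquad
m\psi=(y_i-f_{\mathbf z}(x_i))K_{x_i}-(y_i'-f_{\mathbf z}(x_i'))K_{x_i'}.
$$

The preceding bounds show that $\|\phi\|_K,\|\psi\|_K\le\varepsilon:=5/(m\sqrt\lambda)$. The form of $\eta$ gives $D_j^2\le D_jV(x_j')$ and $|D_j-V(x_j')|\le2\kappa$.

Let $N=\|F\|_K+\|V\|_K$. Pair the first equation in (8) with $V$, pair the second with $F$, and subtract. This gives

$$
\|F\|_m^2+\|D\|_m^2\le\|F\|_m^2+\langle D,V\rangle_m=\langle\psi,F\rangle_K-\langle\phi,V\rangle_K\le\varepsilon N. \tag{9}
$$

Now pair the first equation with $F$, pair the second with $V$, and add. This gives

$$
\tfrac12\lambda N^2\le\langle D-V,F\rangle_m+\varepsilon N\le2\kappa\sqrt{\varepsilon N}+\varepsilon N .
$$

Since $\kappa^2\lambda/\varepsilon^2=(m\lambda_1)^2/100$, it follows that

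$$
N\lesssim\frac\varepsilon\lambda+\Big(\frac{\kappa^2\varepsilon}{\lambda^2}\Big)^{1/3}\lesssim\frac\varepsilon\lambda(1+m\lambda_1)^{2/3}.
$$

Taking norms in (8) and using (9) also gives $\lambda N\le\sqrt{2\varepsilon N}+2\varepsilon$, so $N\lesssim\varepsilon/\lambda^2$. Hence $N\lesssim\Gamma^2\varepsilon/\lambda$. Finally,

$$
\lambda\|F\|_K^2=\langle D,F\rangle_m+\langle\phi,F\rangle_K\le\tfrac32\varepsilon N,
$$

and therefore $\|F\|_K\lesssim\Gamma\varepsilon/\lambda$. ■

**Proof of Theorem 5** (a) We have $\|\cdot\|_\infty\le\|\cdot\|_K$. The loss difference is at most $4\|F\|_K$ with projection and at most $(2+2\sqrt{2/\lambda})\|F\|_K$ without it.

(b) Let $e_1,e_2$ be the coordinate vectors and write $f_{\mathbf z}(x)=c\cdot x$. If all inputs lie on the axes, the problem splits into one problem for $c_1$ and one for $c_2$.

Suppose the observations on one axis form a fraction $\pi$ of the sample and all equal $(ae_l,y)$ with $y\ge0$. Their coefficients are equal by strict convexity, and a scalar minimization gives

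$$
ac_l=\frac{q\,(qy-\lambda_1/2)_+}{q^2+\lambda^2},\qquad q=\pi a^2. \tag{10}
$$

Take $a^2=(6\Lambda)\vee m^{-1}\le1/10$ and $k=\lceil4ma^2\rceil\le5ma^2\le m/2$. Let $\mathbf z^0$ contain $\lceil m/2\rceil$ copies of $(ae_1,1)$ and $\lfloor m/2\rfloor$ copies of $(ae_2,1)$. For $j\le k$, obtain $\mathbf z^j$ by replacing $j$ copies of $(ae_1,1)$ with $(e_1,0)$. The fitted vector is $(c_1^j,c_2)$, with $c_2$ independent of $j$.

For $\mathbf z^0$ we have $q\ge2\Lambda$ on both axes, so (10) gives $ac_1^0,ac_2\in[3/5,1]$. Let $\pi_j$ be the fraction of copies of $(ae_1,1)$ in $\mathbf z^j$. Comparison with zero on the first axis gives

$$
\pi_j(1-ac_1^j)^2+(j/m)(c_1^j)^2\le\pi_j.
$$

Hence $|ac_1^j|\le2$ for $j<k$, and $|ac_1^k|\le1/2$.

The unprojected loss at $(e_1,0)$ thus falls by at least $(9/25-1/4)/a^2$ in $k$ replacements. So $\gamma\gtrsim1/(ma^4)$.

For the projected loss, choose $j<k$ with $|c_1^{j+1}-c_1^j|\ge1/(10ak)$, and let $x$ be a unit vector orthogonal to $(c_1^j,c_2)$. Then $f_{\mathbf z^j}(x)=0$, while

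$$
|f_{\mathbf z^{j+1}}(x)|=\frac{c_2\,|c_1^{j+1}-c_1^j|}{\sqrt{(c_1^j)^2+c_2^2}}\ge\frac1{40ak}\ge\frac1{200ma^3}.
$$

Testing with $y=-\operatorname{sgn}f_{\mathbf z^{j+1}}(x)$ gives $\bar\gamma\ge2\wedge(100ma^3)^{-1}$. Both claims follow from the choice of $a$. ■

Two consequences are worth recording.

- When $\lambda_1\le\lambda\wedge m^{-1}$, the two parts of Theorem 5 match as long as the bounds are below a small constant.
- For $\lambda_1\le\lambda\le1$, the bound of Feng et al. (2016a, Theorem 3) has order $1/(m\lambda^4)$. Theorem 5 improves it by a factor of at least $\lambda^{3/2}$. If also $\lambda_1\le1/m$, then $\bar\gamma\to0$ as soon as $\lambda_2m^{1/3}\to\infty$. Stability is therefore compatible with $\lambda_2\to0$.

## 4. Generalization Bounds of Kernelized Elastic Net Regularization

### 4.1 Generalization Bounds without Projection

Let $L_Kg=\int g(x)K_x\,d\rho_{\mathcal X}(x)$. The empirical covering number $\mathcal N_2$ is defined in Appendix A.

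**Assumption 7**

*(i) $|f_\rho|\le1$, and $\mathbb E(e^{s\xi}\mid x)\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$.*

*(ii) For some $0<p<2$, the unit ball $B_1$ of $\mathcal H_K$ satisfies $\log\mathcal N_2(B_1,\epsilon)\lesssim\epsilon^{-p}$ for all $\epsilon>0$.*

*(iii) Either $0<\beta\le1$ and*

$$
\inf_{f\in\mathcal H_K}\{\|f-f_\rho\|_\rho^2+t\|f\|_K^2\}\lesssim t^\beta\quad\text{for all }t>0,
$$

*or $1<\beta\le2$ and $f_\rho=L_K^{\beta/2}g_\rho$ with $\|g_\rho\|_\rho\lesssim1$.*

Assumption 5 of Feng et al. (2016a) is the case $|y|\le1$, $\beta\le1$. The following optional condition only removes a logarithm.

*(ii⁺) The absolutely convex hull $\mathcal A$ of $\{K_x:x\in\mathcal X\}$ satisfies $\log\mathcal N_2(\mathcal A,\epsilon)\lesssim\epsilon^{-p/2}$ for all $\epsilon>0$.*

Put $\ell_m=1$ if (ii⁺) holds, and $\ell_m=\log(2m)$ otherwise. Whenever Assumptions 2 and 7 are combined, they have the same $p$. For $g\in L^2_{\rho_{\mathcal X}}$ define

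$$
\mathcal D(g)=\|L_Kg-f_\rho\|_\rho^2+\lambda_1\|g\|_{1,\rho}+\lambda^2\|g\|_\rho^2+\Big(\frac{\lambda_1\|g\|_\rho^2}m\Big)^{2/3}+\frac{\|L_Kg\|_\infty^2}m,
$$

and set

$$
\Delta=\inf_g\mathcal D(g)+\frac1m\bigg(1+\min\Big\{\lambda^{-p/2},\Big(\frac{\ell_m}{m\lambda_1^2}\Big)^{p/(4-p)}\Big\}\bigg).
$$

The first three terms of $\mathcal D$ form a population version of KENReg. The minimum in $\Delta$ shows that either penalty alone can control the noise.

**Theorem 8** *Suppose that (i) and (ii) hold, $\lambda_1>0$ and $\lambda\ge1/m$. For $0<\delta<1$, with confidence $1-\delta$,*

$$
\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\log\frac2\delta\,\Big(1+\frac{\log(2m/\delta)}{m\lambda}\Big)\Delta .
$$

*If $\lambda\ge m^{-2/3}$, then $\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\Delta$. If in addition Assumption 2 holds, then*

$$
\frac{\mathbb E\|\boldsymbol\alpha_{\mathbf z}\|_0}m\lesssim m\Delta\lambda^{p/2}+m^{-1/3}\log m. \tag{11}
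$$

**Corollary 9** *Under Assumption 7, let $\lambda=m^{-\min\{1,\,2/(2\beta+p)\}}$ and $0<\lambda_1\le\lambda^{1+\beta/2}$. With confidence $1-\delta$,*

$$
\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\log(2/\delta)\,m^{-\min\{\beta,\ 2\beta/(2\beta+p)\}}.
$$

*If $2\beta+p>2$ and $\log(2/\delta)\le m\lambda$, the same bound holds for $f_{\mathbf z}$.*

This exponent is never smaller than the one in (1). It is strictly larger whenever $\beta+p+p\beta>1$.

### 4.2 Generalization Bounds with Stability and Sparseness

Let $\mathcal P_\beta$ be the set of distributions with $|y|\le1$ that satisfy (iii) with implied constant $1$. The best error of KENReg at stability level $s$ is

$$
\bar R_m(s)=\inf_{(\lambda_1,\lambda_2):\ \bar\gamma\le s}\ \sup_{\rho\in\mathcal P_\beta}\mathbb E\|\bar f_{\mathbf z}-f_\rho\|_\rho^2 .
$$

Define $R_m(s)$ in the same way with $\gamma$ and $f_{\mathbf z}$.

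**Theorem 10** *There is an absolute constant $s_0>0$ with the following property. Let $0<\beta\le2$ and $0<p<2$. For every kernel satisfying (ii) and all $1/m\le s\le s_0$,*

$$
\bar R_m(s)\lesssim m^{-\frac{2\beta}{2\beta+p}}+(ms)^{-\frac{2\beta}3},\qquad
R_m(s)\lesssim m^{-\frac{2\beta}{2\beta+p}}+(ms)^{-\frac\beta2}.
$$

*For every $p$ there is a kernel satisfying (ii), independent of $m$, $s$ and $\beta$, for which both reverse inequalities hold. For this kernel, no estimator has worst-case error of smaller order than $m^{-2\beta/(2\beta+p)}$.*

For this kernel, the minimax rate is compatible with $\bar\gamma\to0$ exactly when $2\beta+p>3$. It is compatible with $\gamma\to0$ exactly when $2\beta+p>4$.

Above the first threshold there is room to decrease $\lambda_2$ and let the $\ell^1$ penalty control the noise. This produces sparseness. Our main example is the periodic Matérn kernel on the torus $\mathbb T^d$,

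$$
K(x,x')=\sum_{k\in\mathbb Z^d}\mu_ke^{2\pi\mathrm ik\cdot(x-x')},\qquad\mu_k=c\,(1+|k|^2)^{-d/p}, \tag{12}
$$

where $0<p<2$ and $c$ is chosen so that $K(x,x)=1$.

**Theorem 11** *(a) Suppose that Assumptions 2 and 7 hold and that*

$$
\zeta:=\min\Big\{\frac{2\beta+p-3}{2\beta+p},\ \frac{5\beta+2p-7}{3(2\beta+p)}\Big\}>0 .
$$

*Fix $0<\theta<2\zeta/3$, and take $\lambda_1=m^{-(2+\beta)/(2\beta+p)}$ and $\lambda=m^{-2/(2\beta+p)-\theta}$. Then*

$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim\ell_m^{\frac p{4-p}}m^{-\frac{2\beta}{2\beta+p}},\qquad
\bar\gamma\lesssim m^{-(\zeta-3\theta/2)},\qquad
\frac{\mathbb E\|\boldsymbol\alpha_{\mathbf z}\|_0}m\lesssim\ell_m^{\frac p{4-p}}m^{-\theta p/2}.
$$

*(b) Let $K$ be given by (12), and let $\rho_{\mathcal X}$ have a density bounded above and away from zero. Then (ii), (ii⁺) and (S2) hold, so $\ell_m=1$ in (a).*

*Assume further (i) and (S1), and let $f_\rho=\int K_x\,d\nu(x)$ for a signed measure $\nu$ of total variation at most $1$. With $\lambda_1=m^{-4/(4+p)}$ and $\lambda_2=m^{-p^2/(16-p^2)}$,*

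$$
\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim m^{-\frac4{4+p}},\qquad
\bar\gamma\lesssim m^{-\frac{2(6-2p-p^2)}{3(16-p^2)}},\qquad
\frac{\mathbb E\|\boldsymbol\alpha_{\mathbf z}\|_0}m\lesssim m^{-\frac{p^2}{16-p^2}}.
$$

*(c) In (b), let $\rho_{\mathcal X}$ be uniform and the noise standard Gaussian. The worst-case expected error over $\nu$ is $\gtrsim m^{-4/(4+p)}$ for every estimator. It is $\gtrsim m^{-(1-p/4)}$ for every estimator that is linear in $\mathbf y$.*

Projection does not increase the error, so the error bounds also hold for $\bar f_{\mathbf z}$. We add three remarks.

- For $\beta\ge1$, the condition $\zeta>0$ is exactly the threshold $2\beta+p>3$ of Theorem 10. For example, if $\beta=1$ and $p=3/2$, the exponent in (1) is $1/4$. Part (a) gives $4/7$, together with stability and sparseness.
- For $\beta=2$, Theorem 5 gives $\gamma\lesssim m^{2\theta-2p/(3(4+p))}$ in part (a). With small $\theta$, all three properties then hold without any projection.
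- The stability bound in (b) tends to zero when $p<\sqrt7-1$. For $p=1$, KENReg has error $m^{-4/5}$, while linear estimators cannot improve on $m^{-3/4}$. Linear estimators include kernel ridge regression and pure $\ell^2$ coefficient regularization with deterministic parameters.

### 4.3 Comments on the Generalization Analysis

The earlier analysis controls the sample error over a ball of radius $\lambda_1^{-1}\wedge\lambda^{-1}$ in $\mathcal H_K$. Inequality (2) lets us use a ball of radius about $\sqrt{\Delta/\lambda}$ around a population approximant. On this ball the empirical and population norms can be compared directly, so projection is unnecessary.

The comparison function is built by the stepping-stone technique of Wu and Zhou (2005). We first discretize $L_Kg$ by sampling, as in Guo and Shi (2013), and then correct the remainder by a noiseless ridge fit. This retains the $L^1$ norm of $g$, which is essential for Theorem 11(b).

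Our results do not cover indefinite kernels, and Theorem 8 does not cover $\lambda_2<1/m$. The stability terms in Theorem 10 are lower bounds for KENReg with deterministic parameters, not for all algorithms. We do not claim that the factor $\Gamma$ or the sparseness exponents are optimal.

## 5. Comparisons with Related Studies

Table 1 compares our results with the theorem they improve.

**Table 1:** Guarantees for KENReg with positive semidefinite kernels.

| | Feng et al. (2016a) | This paper |
|---|---|---|
| Noise | bounded | sub-Gaussian |
| Rate exponent | at most $\min\{\beta,\frac{\beta}{\beta+p+p\beta}\}$, $\beta\le1$ | $\min\{\beta,\frac{2\beta}{2\beta+p}\}$, $\beta\le2$ |
| Projection for the rate | required | not required if $2\beta+p>2$ |
| Rate under a stability constraint | none | exact worst-case order |
| Sparseness | criterion for a zero coefficient | polynomially small non-zero fraction (Theorem 11) |

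Other related studies fall into four groups.

- **KENReg.** The closest later work is Feng et al. (2016b). It refines the error analysis using a weighted Banach space, studies sparse recovery for fixed designs, and argues that sparseness and stability can coexist. It also shows consistency of $f_{\mathbf z}$ with $\lambda_2$ growing as a power of $m$. To our knowledge it gives no matching lower bounds. By (16) below, every choice $\lambda_2\ge1$ has worst-case error $\gtrsim m^{-\beta/2}$, which is not minimax for any $\beta\le1$.

- **A single penalty.** The exponent $2\beta/(2\beta+p)$ is familiar from kernel ridge regression (Caponnetto and De Vito, 2007; Steinwart et al., 2009). Optimal rates for the pure $\ell^2$ coefficient penalty are due to Guo and Shi (2019); see also Mao et al. (2022). Corollary 9 is a counterpart of those results, whose estimators are linear and so subject to Theorem 11(c). Lin et al. (2014) obtain almost optimal rates for $\ell^q$ penalties with Gaussian kernels. Shi et al. (2019) improve the rates for the $\ell^1$ penalty and prove a polynomially small non-zero fraction for the non-convex penalties $q<1$. Theorem 11 obtains such a fraction for a strongly convex problem, together with the minimax rate and uniform stability.

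- **Fixed dictionaries.** De Mol et al. (2009) study the elastic net, and Rastogi et al. (2026) and Lecué and Shang (2026) study $\ell^1$ regularization, with features that do not depend on the sample. The gap between linear and nonlinear methods on $\ell^1$-type classes is classical (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). Our contribution on this point is that a uniformly stable, sparse expansion over the sample attains the nonlinear rate.

- **The cost of stability.** Chakraborty et al. (2026) study minimax risk under stability constraints over all estimators, including nonparametric regression up to logarithmic factors. Theorem 10 adopts this viewpoint for KENReg, and Theorem 5(b) uses the same device of successive replacements. The impossibility theorem of Xu et al. (2012) concerns algorithms that always discard redundant features. It does not conflict with sparseness in expectation.

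Several proof ingredients are borrowed. Theorem 3 combines Stein's integration by parts (Stein, 1986), the Jacobian of the elastic net (Tibshirani and Taylor, 2012), and ridge leverage scores with their monotonicity (Alaoui and Mahoney, 2015; Cohen et al., 2017). The term $\mathbf T_2$ below is an offset complexity in the sense of Liang et al. (2015). Entropy bounds for the Lasso with correlated features appear in van de Geer and Lederer (2013). Lemma 18 uses the optimal design argument of Kiefer and Wolfowitz (1960); related width bounds are given by Takhanov (2026) and Neumayer and Ullrich (2026).

## 6. Conclusion

We proved an oracle inequality for unprojected KENReg and found the exact worst-case cost of uniform stability for this method. In an explicit range of exponents that cost disappears. Under a non-degeneracy condition, and in the ranges given in Theorem 11, the $\ell^1$ penalty can then control the noise and remove most coefficients, while a small $\ell^2$ penalty keeps the output stable.

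## Appendix A. Definitions and Concentration Inequalities

**Definition 12** *For a class $\mathcal F$ of functions on $\mathcal X$, $\mathcal N_2(\mathcal F,\epsilon)$ is the supremum, over $n\ge1$ and $(x_1,\dots,x_n)\in\mathcal X^n$, of the least number of balls of radius $\epsilon$ covering $\mathcal F$ in the seminorm $(\frac1n\sum_if(x_i)^2)^{1/2}$.*

**Lemma 13** *Let $\varphi_1,\dots,\varphi_m$ be i.i.d. vectors of norm at most $1$ in a separable Hilbert space. Put $C=\mathbb E\,\varphi_1\otimes\varphi_1$ and $\widehat C=\frac1m\sum_i\varphi_i\otimes\varphi_i$. Let $t=c_0\log(2m/\delta)/m$, with $c_0$ a large absolute constant. With confidence $1-\delta$,*

$$
C\preceq2\widehat C+t,\qquad \widehat C\preceq2C+t.
$$

This is a standard consequence of Bernstein's inequality with intrinsic dimension (Tropp, 2015, Chapter 7; Minsker, 2017). The operators $(C+t)^{-1/2}(\varphi_i\otimes\varphi_i-C)(C+t)^{-1/2}$ have norm at most $1/t$. Their second moment has norm at most $1/t$ and trace at most $1/t^2$. Their average therefore has norm at most $1/2$, except with probability $c_1(1+1/t)e^{-c_2mt}$.

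**Lemma 14** *Let $\xi_1,\dots,\xi_m$ be independent with $\mathbb Ee^{s\xi_i}\le e^{\sigma^2s^2/2}$ for all $s$, and let $u\ge1$. Each of the following holds with probability at least $1-2e^{-u}$.*

*(a) (Hsu et al., 2012.) For a fixed matrix $0\preceq A\preceq I$, we have $\xi^\top A\xi\le\sigma^2(2\operatorname{tr}A+3u)$.*

*(b) (Union bound.) For fixed $a_1,\dots,a_m\in\mathbb R^m$,*

$$
\max_i|\langle\xi,a_i\rangle_m|\le\sigma\sqrt{2(u+\log(2m))/m}\ \max_i\|a_i\|_m .
$$

*(c) (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6.) If a fixed set $\mathcal F\subset\mathbb R^m$ contains $0$, lies in $\{\|a\|_m\le r\}$, and has covering numbers $N(\epsilon)$ in $\|\cdot\|_m$, then*

$$
\sup_{a\in\mathcal F}\langle\xi,a\rangle_m\lesssim\frac\sigma{\sqrt m}\Big(\int_0^r\sqrt{\log N(\epsilon)}\,d\epsilon+r\sqrt u\Big).
$$

**Lemma 15 (Wu et al., 2007)** *Let $\mathcal G$ be a class of measurable functions from $\mathcal X$ to $[0,4]$ with $\log\mathcal N_2(\mathcal G,\epsilon)\le a\epsilon^{-p}$ for all $\epsilon>0$, where $0<p<2$. With probability at least $1-e^{-u}$, every $G\in\mathcal G$ satisfies*

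$$
\mathbb EG\lesssim\frac1m\sum_iG(x_i)+\Big(\frac am\Big)^{2/(2+p)}+\frac um .
$$

This is the case $\theta=1$, $B=c=4$ of the statement reproduced as Lemma 10 in Feng et al. (2016a).

## Appendix B. Error Analysis without Projection

Throughout this appendix, (i) and (ii) hold, $\lambda\ge1/m$ and $u\ge1$. Fix $g$ with $\mathcal D(g)\le\Delta$, and put $f_0=L_Kg$.

### Step 1: Decomposing the Total Error

Define

$$
\mathbf T_1=\min_w\big\{\|f_w-f_\rho\|_m^2+\Omega(w)+\lambda\|f_w-f_0\|_K^2\big\},\qquad
\mathbf T_2=\sup_w\big\{8\langle\xi,Tw\rangle_m-Q(w)\big\}.
$$

Let $w^\circ$ be the minimizer in $\mathbf T_1$. It depends on the sample only through $\mathbf x$.

**Proposition 16** *For every sample,*

$$
\|f_{\mathbf z}-f_\rho\|_m^2+\lambda\|f_{\mathbf z}-f_0\|_K^2\lesssim\mathbf T_1+\mathbf T_2,\qquad
\langle\xi,f_{\mathbf z}-f_{w^\circ}\rangle_m\le\mathbf T_1+\mathbf T_2 .
$$

**Proof** Put $w=w_{\mathbf z}-w^\circ$. Comparing the objective at $w_{\mathbf z}$ and $w^\circ$ gives

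$$
\|f_{\mathbf z}-f_\rho\|_m^2+\Omega(w_{\mathbf z})\le\mathbf T_1+2\langle\xi,Tw\rangle_m. \tag{13}
$$

By the triangle inequality and (13),

$$
Q(w)\le4\mathbf T_1+4\langle\xi,Tw\rangle_m\le4\mathbf T_1+\tfrac12(Q(w)+\mathbf T_2).
$$

Thus $Q(w)\le8\mathbf T_1+\mathbf T_2$ and $\langle\xi,Tw\rangle_m\le\mathbf T_1+\mathbf T_2/4$. Inserting the latter into (13) bounds the empirical error. By (2), $\lambda\|f_{\mathbf z}-f_0\|_K^2\le Q(w)+2\mathbf T_1$. ■

### Step 2: Bounding the Hypothesis Error Term $\mathbf T_1$

**Proposition 17** *With probability at least $1-2e^{-u}$, we have $\|f_0-f_\rho\|_m^2+\mathbf T_1\lesssim u\Delta$.*

**Proof** Bernstein's inequality gives, with probability at least $1-e^{-u}$,

$$
\|f_0-f_\rho\|_m^2\lesssim\|f_0-f_\rho\|_\rho^2+u(1+\|f_0\|_\infty^2)/m\lesssim u\Delta .
$$

We next show that, with probability at least $1-e^{-u}$, some $w'\in\mathbb R^m$ satisfies

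$$
\|w'\|_{1,m}\lesssim\|g\|_{1,\rho},\qquad\|w'\|_m^2\lesssim u\|g\|_\rho^2,\qquad\|f_0-f_{w'}\|_K^2\lesssim u\|g\|_\rho^2/m. \tag{14}
$$

Let $k=\lceil u\rceil$. If $k>m$, take $w'=0$ and use $\|f_0\|_K\le\|g\|_\rho$.

Otherwise choose $k$ disjoint blocks of $n=\lfloor m/k\rfloor\ge m/(2k)$ indices. For a block $I$, put $w_i'=(m/n)g(x_i)\mathbf 1_{i\in I}$. The three left sides of (14) have expectations at most $\|g\|_{1,\rho}$, $(m/n)\|g\|_\rho^2$ and $\|g\|_\rho^2/n$. By Markov's inequality, all three are at most nine times these values with probability at least $2/3$. The blocks are independent, so all of them fail with probability at most $3^{-k}\le e^{-u}$.

Now put $h=f_0-f_{w'}$ and $R=\|h\|_K$. If $R=0$, set $w''=0$. Otherwise let

$$
t=\lambda\vee(\lambda_1/R)^{2/3},\qquad w''=(T+t)^{-1}(h(x_i))_{i=1}^m .
$$

The function $f_{w''}$ minimizes $\|f-h\|_m^2+t\|f\|_K^2$ over $\mathcal H_K$, and $h-f_{w''}$ has value vector $tw''$. Comparison with $f=h$ gives

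$$
\|h-f_{w''}\|_m^2=t^2\|w''\|_m^2\le tR^2,\qquad\|f_{w''}\|_K\le R .
$$

Consequently,

$$
\|h-f_{w''}\|_m^2+\Omega(w'')+\lambda\|h-f_{w''}\|_K^2\lesssim tR^2+\frac{\lambda_1R}{\sqrt t}\lesssim\lambda R^2+(\lambda_1R^2)^{2/3}.
$$

By (14) and $1/m\le\lambda$, the right side is $\lesssim u\mathcal D(g)$. So is $\Omega(w')$. Taking $w=w'+w''$ in the definition of $\mathbf T_1$ completes the proof. ■

### Step 3: Bounding the Sample Error Term $\mathbf T_2$

**Lemma 18** *For every $\mathbf x$ and $t>0$, we have $\operatorname{tr}T(T+t)^{-1}\lesssim t^{-p/2}$. Moreover, there is an orthogonal projection $P$ of $\mathbb R^m$ with*

$$
\operatorname{rank}P\lesssim t^{-p/2},\qquad\max_i\|(I-P)K_{x_i}\|_m^2\lesssim t^{2-p/2}.
$$

**Proof** For a probability vector $\pi$, let $C_\pi=\sum_i\pi_iK_{x_i}\otimes K_{x_i}$, with decreasing eigenvalues $a_j$. If $a_j>0$, the image of $B_1$ in $L^2(\pi)$ contains a $j$-dimensional ball of radius $\sqrt{a_j}$. By volume comparison, covering it at half that radius requires at least $2^j$ balls.

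A rational $\pi$ is an empirical measure with repeated points. Hence (ii) gives $a_j\lesssim j^{-2/p}$, and by continuity this holds for every $\pi$. It follows that

$$
\#\{j:a_j>t\}\le2\operatorname{tr}C_\pi(C_\pi+t)^{-1}\lesssim\int_0^\infty\big(1\wedge(s^{-2/p}/t)\big)\,ds\lesssim t^{-p/2}.
$$

Uniform $\pi$ gives the first claim.

Now let $\pi$ maximize $\log\det(I+C_\pi/t)$ on the span of the $K_{x_i}$. The derivative in the direction of each vertex of the simplex is non-positive. Thus, for every $i$,

$$
\langle K_{x_i},(C_\pi+t)^{-1}K_{x_i}\rangle_K\le\operatorname{tr}C_\pi(C_\pi+t)^{-1}\lesssim t^{-p/2}.
$$

Let $\Pi$ and $\Pi'$ be the spectral projections of $C_\pi$ and $\mathcal C_{\mathbf x}$ for the interval $(t,\infty)$. The last display gives $\|(I-\Pi)K_{x_i}\|_K^2\lesssim t^{1-p/2}$. Therefore $h_i=(I-\Pi')(I-\Pi)K_{x_i}$ satisfies

$$
\|h_i\|_m^2\le t\|h_i\|_K^2\lesssim t^{2-p/2}.
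$$

Each $K_{x_i}-h_i$ lies in $\operatorname{ran}\Pi+\operatorname{ran}\Pi'$, which has dimension $\lesssim t^{-p/2}$. Let $P$ project onto the value vectors of this space. ■

**Proposition 19** *Given $\mathbf x$, with probability at least $1-4e^{-u}$, we have $\mathbf T_2\lesssim u\Delta$.*

**Proof** We prove a bound for each term of the minimum in $\Delta$, and use the one belonging to the smaller term.

*The $\ell^2$ penalty.* Drop the $\ell^1$ part of $Q$ and maximize the remaining quadratic. Lemmas 14(a) and 18, with $s^2/(s^2+\lambda^2)\le2s/(s+\lambda)$, give

$$
\mathbf T_2\le16\langle\xi,T^2(T^2+\lambda^2)^{-1}\xi\rangle_m\lesssim(\lambda^{-p/2}+u)/m .
$$

*The $\ell^1$ penalty under (ii).* With $P$ from Lemma 18,

$$
\langle\xi,Tw\rangle_m\le\|P\xi\|_m\|Tw\|_m+\|w\|_{1,m}\max_i|\langle\xi,(I-P)K_{x_i}\rangle_m| .
$$

Choose $t^{2-p/2}=c\,m\lambda_1^2/(u+\log(2m))$ with a small constant $c$. By Lemma 14(b), the maximum is at most $\lambda_1/8$. Lemma 14(a) and $p/(4-p)<1$ then give

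$$
\mathbf T_2\le16\|P\xi\|_m^2\lesssim\frac{t^{-p/2}+u}m\lesssim\frac um\Big(1+\Big(\frac{\log(2m)}{m\lambda_1^2}\Big)^{p/(4-p)}\Big).
$$

*The $\ell^1$ penalty under (ii⁺).* Let

$$
\mathcal F_r=\{Tw:\ \|Tw\|_m\le r,\ \lambda_1\|w\|_{1,m}\le r^2\}.
$$

Its elements are value vectors of functions in $(r^2/\lambda_1)\mathcal A$. Lemma 14(c) gives

$$
\sup_{a\in\mathcal F_r}\langle\xi,a\rangle_m\lesssim\frac r{\sqrt m}\big((r/\lambda_1)^{p/4}+\sqrt u\big).
$$

Take $mr^2=C(u+(m\lambda_1^2)^{-p/(4-p)})$ with a large constant $C$. The supremum is then at most $r^2/8$. By homogeneity,

$$
8\langle\xi,Tw\rangle_m\le r\|Tw\|_m+\lambda_1\|w\|_{1,m}\qquad\text{for all }w.
$$

Hence $\mathbf T_2\le r^2/4$. ■

### Step 4: Deriving the Generalization Bounds

**Proof of Theorem 8** Propositions 16, 17 and 19 give, with probability at least $1-6e^{-u}$,

$$
\|f_{\mathbf z}-f_\rho\|_m^2+\|f_{\mathbf z}-f_0\|_m^2+\lambda\|f_{\mathbf z}-f_0\|_K^2\lesssim u\Delta. \tag{15}
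$$

By Lemma 13, with confidence $1-\delta/2$,

$$
\|f_{\mathbf z}-f_0\|_\rho^2\lesssim\|f_{\mathbf z}-f_0\|_m^2+\frac{\log(2m/\delta)}m\|f_{\mathbf z}-f_0\|_K^2 .
$$

Take $u=\log(12/\delta)$ and use $\|f_0-f_\rho\|_\rho^2\le\Delta$. This proves the first claim. When $m\lambda\ge m^{1/3}$, integrating the tail bound gives the bound in expectation.

Integrating Propositions 17 and 19 gives $\mathbb E(\mathbf T_1+\mathbf T_2)\lesssim\Delta$. Since $w^\circ$ depends only on $\mathbf x$, we have $\mathbb E\langle\xi,f_{w^\circ}\rangle_m=0$. Proposition 16 therefore gives $\mathbb E\langle\xi,f_{\mathbf z}\rangle_m\lesssim\Delta$. Now (11) follows from Theorem 3 and $m\Delta\ge1$. ■

**Lemma 20** *Suppose that (iii) holds, $1/m\le\lambda\le t\le1$ and $\lambda_1\le t^{1+\beta/2}$. Then $\inf_g\mathcal D(g)\lesssim t^\beta+1/m$.*

**Proof** Take $g=(L_K+t)^{-1}f_\rho$, so that $f_\rho-L_Kg=tg$.

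If $\beta\le1$, the infimum in (iii) is attained at $L_Kg$. Thus $t^2\|g\|_\rho^2\lesssim t^\beta$ and $\|L_Kg\|_K^2\lesssim t^{\beta-1}$. If $\beta>1$, the spectral theorem gives $t^2\|g\|_\rho^2\lesssim t^\beta$ and $\|L_Kg\|_K^2=\langle g,L_Kg\rangle_\rho\lesssim1$.

In both cases, the first three terms of $\mathcal D(g)$ are $\lesssim t^\beta$. Since $1/m\le t$, the fourth is $\lesssim(t^{1+\beta/2}\,t^{\beta-2}\,t)^{2/3}=t^\beta$. The fifth is $\lesssim t^\beta+1/m$. ■

**Proof of Corollary 9** We have $1/m\le\lambda^{\beta+p/2}$, so Lemma 20 with $t=\lambda$ gives $\Delta\lesssim\lambda^\beta$. If $2\beta+p>2$, then $\log m\lesssim m\lambda$, and Theorem 8 proves the claim for $f_{\mathbf z}$.

For the projected estimator, (15) gives $\|f_{\mathbf z}-f_0\|_K\le R$ with a deterministic $R^2=Cu\lambda^{\beta-1}$. Apply Lemma 15 to

$$
\mathcal G=\{(\bar f-f_\rho)^2:\ \|f-f_0\|_K\le R\},
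$$

for which $a\lesssim R^p$. With probability at least $1-7e^{-u}$,

$$
\|\bar f_{\mathbf z}-f_\rho\|_\rho^2\lesssim u\lambda^\beta+(R^p\lambda^{\beta+p/2})^{2/(2+p)}\lesssim u\lambda^\beta .
$$

Take $u=\log(7/\delta)$. ■

## Appendix C. Error Analysis with Stability and Sparseness

### Step 1: Properties of the Matérn Kernel

**Lemma 21** *The kernel (12) satisfies (ii) and (ii⁺). It satisfies (S2) if $\rho_{\mathcal X}$ has a density bounded above and away from zero.*

**Proof** We use the following classical estimate. For $r>d/q$, the unit ball of the Besov space $B^r_{q,\infty}(\mathbb T^d)$ has logarithmic covering numbers $\lesssim\epsilon^{-d/r}$ in the supremum norm (Edmunds and Triebel, 1996, Section 3.3).

The space $\mathcal H_K$ is the Sobolev space $H^{d/p}\subset B^{d/p}_{2,\infty}$, which gives (ii). Finite measures embed in $B^0_{1,\infty}$, and the multiplier $(\mu_k)$ raises smoothness by $2d/p>d$. Thus $\mathcal A$ is bounded in $B^{2d/p}_{1,\infty}$, which gives (ii⁺). Finally, for $t\le1$,

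$$
\langle K_x,(\mathcal C+t)^{-1}K_x\rangle_K=\sup_{f\ne0}\frac{f(x)^2}{\|f\|_\rho^2+t\|f\|_K^2}\asymp\sum_k\frac{\mu_k}{\mu_k+t}\asymp t^{-p/2}.\qquad■
$$

**Lemma 22** *Let $K$ be given by (12), let $\rho_{\mathcal X}$ be uniform, and let $0<\beta\le2$. Suppose that $y\in\{-1,1\}$, or that the noise is standard Gaussian. Over targets $f_\rho=L_K^{\beta/2}g_\rho$ with $\|g_\rho\|_\rho\le1$ and $|f_\rho|\le1/2$, every estimator has worst-case expected error $\gtrsim m^{-2\beta/(2\beta+p)}$.*

**Proof** This is the usual construction. Put $r=\beta d/p$ and $n=\lceil m^{1/(2r+d)}\rceil$. Fix a non-zero $\varphi\in C_c^\infty((0,1)^d)$, and let

$$
f_\omega(x)=c\,n^{-r}\sum_{j\in\{0,\dots,n-1\}^d}\omega_j\varphi(nx-j),\qquad\omega_j\in\{-1,1\}.
$$

For integers $k\ge0$, we have $\|f_\omega\|_{H^k}\le C_kc\,n^{k-r}$. Interpolation gives $\|L_K^{-\beta/2}f_\omega\|_\rho\asymp\|f_\omega\|_{H^r}\lesssim c$. These targets are therefore admissible for small $c$.

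Changing one sign changes the target by a function of squared norm $\asymp c^2n^{-2r-d}$. In either noise model, the corresponding sample distributions have Kullback–Leibler divergence $\lesssim c^2mn^{-2r-d}\le c^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of $\omega$ makes $\gtrsim n^d$ expected sign errors for some $\omega$. The bumps are orthogonal, so the estimation error is $\gtrsim n^{-2r}\asymp m^{-2\beta/(2\beta+p)}$. ■

### Step 2: The Exact Rate under a Stability Constraint

**Proof of Theorem 10** Put $\vartheta=2/3$ in the projected case and $\vartheta=1/2$ in the unprojected case.

*Upper bounds.* Condition (i) holds on $\mathcal P_\beta$ with $\sigma=1$ by Hoeffding's lemma. With a large constant $C\ge1$, take

$$
\lambda=m^{-2/(2\beta+p)}\vee C(ms)^{-\vartheta},\qquad\lambda_1=\lambda^2/m .
$$

If $\lambda\le1$, then $\Gamma\le2$, and Theorem 5(a) gives stability at most $s$. Also $\lambda\ge m^{-2/3}$ and $1/m\le\lambda^{\beta+p/2}$. Theorem 8 and Lemma 20 bound the expected error by a constant times $\lambda^\beta$, as required.

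If $\lambda>1$, then $(ms)^{-\vartheta\beta}\gtrsim1$. Use $\lambda_1=2$ instead. Then $f_{\mathbf z}=0$ for all samples with $|y_i|\le1$, so the stability constant is zero and the error is at most $1$.

*Lower bounds.* Let $\mathcal X$ be the disjoint union of the closed unit disk and a circle. Let $K$ be $x\cdot x'$ on the disk, the kernel (12) with $d=1$ on the circle, and zero between the two. By Lemma 21, it satisfies (ii).

Note that $f_\rho=L_K^{\beta/2}g_\rho$ with $\|g_\rho\|_\rho\le1$ implies (iii) with constant $1$ also when $\beta\le1$. Indeed, the infimum there equals $\langle f_\rho,t(L_K+t)^{-1}f_\rho\rangle_\rho\le t^\beta$. Lemma 22, applied on the circle, thus gives the lower bound $m^{-2\beta/(2\beta+p)}$ for every estimator.

For arbitrary parameters, put $\Lambda=\lambda\vee\lambda_1$ and $a^2=(1\wedge\Lambda)/2$. Let $\rho$ be the point mass at $(ae_1,a^\beta)$. Then $L_K$ acts on $L^2_{\rho_{\mathcal X}}$ as multiplication by $a^2$, so $\rho\in\mathcal P_\beta$.

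Apply (10) with $\pi=1$. If $\Lambda=\lambda_1$, the fitted value is zero. If $\Lambda=\lambda$, it lies in $[0,a^\beta/5]$. With or without projection, we obtain

$$
\sup_{\rho\in\mathcal P_\beta}\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\gtrsim(1\wedge\Lambda)^\beta. \tag{16}
$$

Choose $s_0\le1/10$ smaller than the implied constants in Theorem 5(b). Then $1/m\le s\le s_0$ forces $m\ge10$. By that theorem, stability at most $s$ implies either $\Lambda>1/60$ or $\Lambda\gtrsim(ms)^{-\vartheta}$. Since $ms\ge1$, (16) gives the lower bound $(ms)^{-\vartheta\beta}$ in both cases. ■

### Step 3: Obtaining the Three Properties Together

**Proof of Theorem 11** (a) Put $t=m^{-2/(2\beta+p)}$, so that $\lambda_1=t^{1+\beta/2}$ and $\lambda=tm^{-\theta}$. We have

$$
\theta<\frac{2(2\beta+p-3)}{3(2\beta+p)}\le\min\Big\{\frac13,\frac\beta{2\beta+p}\Big\},
$$

where the second inequality uses $\beta\le2$ and $p<2$. Hence $\lambda\ge m^{-2/3}$ and $\lambda_1\le\lambda\le1$.

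Since $m\lambda_1^2=t^{2-p/2}$ and $t^{-p/2}/m=t^\beta$, Lemma 20 gives $\Delta\lesssim\ell_m^{p/(4-p)}t^\beta$. Theorem 8 yields the error bound. It also yields the sparseness bound, because $mt^\beta\lambda^{p/2}=m^{-\theta p/2}$ and $\theta p/2<1/3$.

Finally, $m\lambda_1=m^{(\beta+p-2)/(2\beta+p)}$, so Theorem 5(a) gives

$$
\bar\gamma\lesssim m^{3\theta/2}\,\frac{1+(m\lambda_1)^{1/3}}{mt^{3/2}}\lesssim m^{3\theta/2-\zeta}.
$$

(b) The first assertion is Lemma 21. The chosen parameters give $\lambda=m^{-8/(16-p^2)}$. Thus $\lambda\ge m^{-2/3}$ and $\lambda_1\le\lambda\le1$.

Let $v=\lambda_1^{p/(4-p)}$ and $h=v^{1/d}$. Fix an even $\chi\in C_c^\infty(\mathbb R^d)$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball. Put

$$
\psi_h(x)=\sum_k\chi(hk)e^{2\pi\mathrm ik\cdot x}.
$$

Poisson summation gives $\|\psi_h\|_{L^1}\lesssim1$, and Parseval's identity gives $\|\psi_h\|_{L^2}^2\lesssim1/v$. Let $g$ be $\nu*\psi_h$ divided by the density of $\rho_{\mathcal X}$. Then

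$$
\|L_Kg\|_\infty\le\|g\|_{1,\rho}\lesssim1,\qquad\|g\|_\rho^2\lesssim\frac1v,\qquad
\|L_Kg-f_\rho\|_\rho^2\lesssim\sum_{|k|>1/h}\mu_k^2\lesssim v^{(4-p)/p}=\lambda_1 .
$$

Moreover, $\lambda^2/v=\lambda_1$, and $mv\lambda_1^{1/2}=m^{1-2/(4-p)}\ge1$. The latter gives $(\lambda_1/(mv))^{2/3}\le\lambda_1$. Therefore $\mathcal D(g)\lesssim\lambda_1$.

Since also $m^{-1}(m\lambda_1^2)^{-p/(4-p)}=\lambda_1$, we have $\Delta\lesssim\lambda_1$. The three bounds now follow from Theorems 8 and 5(a), using $p^2/(16-p^2)<1/3$ and

$$
m\lambda_1\lambda^{p/2}=m^{-\frac{p^2}{16-p^2}},\qquad
\frac{(m\lambda_1)^{1/3}}{m\lambda^{3/2}}=m^{-\frac{2(6-2p-p^2)}{3(16-p^2)}}.
$$

(c) The class contains all $L_Kg_\rho$ with $\|g_\rho\|_\rho\le1$. The first claim is therefore Lemma 22 with $\beta=2$.

For the second, let $\hat f=\sum_iy_i\varphi_i$, where the functions $\varphi_i$ depend only on $\mathbf x$. Take $f_\rho=K_U$ with $U$ uniform on $\mathbb T^d$ and independent of the inputs and noise. Fix $\mathbf x$ and $k\in\mathbb Z^d$. Let $c_i$ be the $k$-th Fourier coefficient of $\varphi_i$, and put $A=\sum_ic_ie^{2\pi\mathrm ik\cdot x_i}$. Then $|A|^2\le m\sum_i|c_i|^2$.

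The Fourier coefficients of $K_U$ are orthogonal random variables with second moments $\mu_l^2$. The mean squared error in coefficient $k$, averaged over $U$ and the noise, is thus at least

$$
\mu_k^2|A-1|^2+\sum_i|c_i|^2\ge\mu_k^2|A-1|^2+\frac{|A|^2}m\ge\frac12\Big(\mu_k^2\wedge\frac1m\Big).
$$

Summing over $|k|\le m^{p/(4d)}$ gives $\gtrsim m^{p/4-1}$. The worst-case error is at least this average. ■
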